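\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sum-of-Squares Lower Bounds for Densest $k$-Subgraph\\
without Graph Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densest $k$-Subgraph asks which $k$ vertices of a graph span the most edges.
Jones, Potechin, Rajendran and Xu [STOC '23] proved a degree-$n^{\delta}$
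Sum-of-Squares lower bound for random instances with $k\le\sqrt n$, throughout
the regime that the log-density framework predicts to be hard.

We give a short, self-contained proof of their theorem for its whole range of
parameters. It uses no graph matrices, vertex separators, intersection terms or
random matrix norm bounds.

We encode the moment matrices of all input graphs in one operator on functions
of the planted model. This operator has an exact decomposition $B^*C^*NCB$, in
which each of three explicit operators is close to the identity in its own
weighted norm. Three applications of an elementary factorization lemma then
bound the Taylor coefficients of its Cholesky factor. Truncating that factor
gives the SoS solution.
\end{abstract}

\section{Introduction}

An instance of Densest $k$-Subgraph is a graph on $n$ vertices together with a
number $k$, and the task is to choose $k$ vertices spanning as many edges as
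possible. Bhaskara et al.~\cite{BCCFV10} approximate the optimum within a factor
$O(n^{1/4+\eps})$ in polynomial time. They designed their algorithm by first
studying random graphs, which are believed to be the hardest instances.

Strong evidence for this belief comes from the Sum-of-Squares (SoS) hierarchy of
semidefinite programs. Jones, Potechin, Rajendran and Xu~\cite{JPRX23} showed
that for $k\le\sqrt n$, SoS of degree $n^\delta$ does essentially no better on
random graphs than the algorithm of~\cite{BCCFV10}. Their candidate solution is
easy to write down. The difficulty is to show that its moment matrix is positive
semidefinite (PSD), and this occupies most of their paper. Here we give a
different and much shorter argument.

\subsection{Our contributions}

Let $\cG_{n,p}$ be the random graph on $[n]$ with edge probability $p$. In the
\emph{planted model}, each vertex joins a hidden set $S$ independently with
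probability $k/n$. Pairs inside $S$ are edges with probability $q$, and the other
pairs with probability $p$. We set
\[
k=n^{\alpha},\qquad p=n^{-\beta},\qquad q=n^{-\gamma}.
\]

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/2]$ and $\beta,\gamma\in(0,1)$ with $\gamma>\alpha\beta$.
There is a $\delta>0$ such that, with probability $1-o(1)$, the graph
$G\sim\cG_{n,p}$ admits a pseudoexpectation $\pE$ of degree at least $n^\delta$
on Boolean variables $x_1,\dots,x_n$ with the following properties.
\begin{enumerate}
\item (Normalization) $\pE[1]=1\pm o(1)$.
\item (Vertex count) $\pE[\sum_v x_v]=(1\pm o(1))k$.
\item (Edge count) $\pE[\sum_{\{u,v\}\in E(G)}x_ux_v]=(1\pm o(1))k^2q/2$.
\item (Feasibility) The moment matrix of $\pE$ is PSD.
\item (Concentration) $\pE[(\sum_v x_v-k)^2]=o(k^2)$.
\end{enumerate}
\end{theorem}

Items 1--4 are Theorem~1.1 of~\cite{JPRX23}, and our contribution is the proof.
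It treats $q>p$ and $q\le p$ alike, whereas the analysis in~\cite{JPRX23} is
carried out for $\gamma<\beta$. Beyond elementary linear algebra and probability,
we use only A.~A.~Markov's inequality for the derivative of a polynomial.

\begin{remark}
Item 5 costs nothing extra, and we include it for the following reason. When
$\gamma<\beta$, items 1--4 by themselves can be met by a true distribution: mix a
uniformly random $k$-set with the sets $\emptyset$ and $[n]$. Item 5 excludes
such solutions. Indeed, by the Chernoff and union bounds, with high probability
every set $S$ spans $O(p|S|^2+|S|\log n)$ edges. A true distribution satisfying
item 5 therefore has $O(pk^2+k\log n)$ edges on average, which is $o(k^2q)$ when
$\gamma<\min\{\alpha,\beta\}$.
\end{remark}

\subsection{The log-density framework}

A graph with $n$ vertices and average degree $n^a$ has \emph{log-density} $a$.
Thus $\cG_{n,p}$ has log-density about $1-\beta$, and the planted subgraph about
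$1-\gamma/\alpha$. For $k\le\sqrt n$, the framework of~\cite{BCCFV10} predicts
that the planted subgraph cannot be detected efficiently when its log-density is
the smaller of the two. This is the condition $\gamma>\alpha\beta$. The choice
$\alpha=\beta=1/2$ and $\gamma=1/4+\eps$ gives the gap of about $n^{1/4-\eps}$
drawn from the theorem in~\cite{JPRX23}.

\subsection{Our approach}

We start from the same candidate as~\cite{JPRX23}, given by the
pseudocalibration method of Barak et al.~\cite{BHKKMP16}. Regard $t=\sqrt{k/n}$
as a variable. The unnormalized posterior moments of the planted model are
polynomials in $t$, and the candidate consists of their low-order terms. Before
truncation the moment matrix is a Gram matrix. If the Gram vectors can be taken
to be power series in $t$ whose terms decay quickly, then truncation changes the
Gram identity by a tiny error. Adding a tiny multiple of the uniform distribution
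repairs it. We prove the decay in three steps.

\begin{enumerate}
\item We encode the untruncated moment matrices of all graphs in one operator
$M$, which is block diagonal with a block for each graph. Inclusion--exclusion
gives an exact identity $M=B^*C^*NCB$. Here $B$ adds vertices to the planted set,
$C$ forgets vertices, and $N$ is a small correction.

\item We grade the space by the weight (vertices) $-\ \sigma\cdot$(edges), with
$\sigma\approx\beta$. Let $\|\cdot\|_\kappa$ be a norm that charges $\kappa^s$ for
changing the weight by $s$. Then $B$, $C$ and $N$ are close to the identity for
$\kappa_1\approx\sqrt{n/k}$, $\kappa_2\approx\sqrt k$ and $\kappa=1$ respectively.
The bounds for $B$ and $C$ need $q/p\ll\kappa_1^{2\beta}$ and
$q\ll\kappa_2^{-2\beta}$. Both conditions say that $\gamma>\alpha\beta$.

\item An operator close to the identity is a product $UL$ of two such operators,
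where $U$ raises the weight and $L$ lowers it. Decreasing $\kappa$ only brings
$U$ closer to the identity. So we can pass the raising factor of $B$ on to $C$,
and the next raising factor on to $N$. This needs $\kappa_1\ge\kappa_2$, that is,
$k\le\sqrt n$. The lowering factors multiply to the Cholesky factor of $M$.
\end{enumerate}

The operators $B$, $C$ and $N$ mix different input graphs, and this freedom is
what allows them to be simple. The Cholesky factor is unique, so it is block
diagonal however we compute it. Its blocks supply Gram vectors for the individual
graphs.

\subsection{Related work}

\paragraph{Lower bounds for Densest $k$-Subgraph.}
Sherali--Adams gaps at the log-density threshold were obtained
in~\cite{BCGVZ12,CM18}. The first of these papers also gives SoS gaps with a
smaller exponent. The closest work is~\cite{JPRX23}, which contains the only
earlier proof of the theorem that we know. We take from it the candidate
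solution, the weight function (see also~\cite{JPRTX21}), and the restriction to
graphs without small dense subgraphs. We do not use any of its lemmas.

\paragraph{Average-case Sum-of-Squares lower bounds.}
The idea of factoring a pseudocalibrated matrix as $LQL^{\mathsf T}$ is due
to~\cite{BHKKMP16}, and was developed in~\cite{PR20,JPRTX21,Pan21}. These proofs
expand the matrix in graph matrices~\cite{AMP16}, cut each term at minimum vertex
separators, and recursively factor the errors caused by intersections. The proof
in~\cite{JPRX23} adds a second recursion to find \emph{positive} separators, a
tradeoff lemma for each recursion, conditioned norm bounds, and a
well-conditionedness bound for $L$. Sections~\ref{sec:decomp}
and~\ref{sec:norms} replace all of these.

\paragraph{Low-degree polynomials.}
Low-degree hardness at the log-density threshold is known for
detection~\cite{DMW23} and for estimation~\cite{FS26}. Computing with the
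independent variables that generate the planted model, as we do, is the approach
of Schramm and Wein~\cite{SW22} and of Sohn and Wein~\cite{SW25} to low-degree
estimation.

\paragraph{Triangular factorization.}
Lemmas~\ref{lem:factor} and~\ref{lem:factornorm} are a version of the classical
Wiener--Hopf factorization of elements near the identity in a normed algebra; see
\cite{Atk63,CG81}. The operators $C$ and $N$ are modeled on the
Hoeffding--Efron--Stein decomposition~\cite{ES81}. We prove what we need.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the candidate and states the main estimate,
Theorem~\ref{thm:gram}. Section~\ref{sec:decomp} gives the decomposition, and
Section~\ref{sec:norms} uses it to prove the estimate. Three short appendices
bound the truncation error, compute the vertex and edge counts, and reduce the
case $\alpha=1/2$ to $\alpha<1/2$.

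\section{Preliminaries}\label{sec:prelim}

\subsection{The Sum-of-Squares algorithm and moment matrices}

We work modulo the relations $x_v^2=x_v$ and write $x^A=\prod_{v\in A}x_v$. A
\emph{pseudoexpectation} of degree $2d$ is a linear functional $\pE$ on
polynomials of degree at most $2d$. Its \emph{moment matrix} is
$(\pE[x^{I\cup J}])_{|I|,|J|\le d}$. This matrix is PSD exactly when
$\pE[f^2]\ge0$ for every $f$ of degree at most $d$. The SoS algorithm optimizes
over such functionals with $\pE[1]=1$, which in Theorem~\ref{thm:main} can be
arranged by rescaling.

We identify a graph with its set of edges. Thus $G[I]$ is the set of edges of $G$
inside $I$, and $V(H)$ is the set of endpoints of edges of $H$. The letter $e$
denotes a pair of vertices, and $G_e\in\{0,1\}$ indicates whether $e\in G$.

\subsection{Parameters}\label{sec:params}

Until Appendix~\ref{app:half} we assume $\alpha<1/2$. For use in that appendix we
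allow, more generally, any sequence of parameters with $n\to\infty$ and
\[
k=n^{\alpha+o(1)},\qquad p=n^{-\beta+o(1)},\qquad q=n^{-\gamma+o(1)},
\]
where $k$ need not be an integer. We always take $n$ sufficiently large. Put
$\eps=\frac1{10}\min\{\alpha,\beta,\frac12-\alpha,\gamma-\alpha\beta\}$ and
\begin{gather*}
d=\lceil n^{\eps/8}\rceil,\qquad D=\lfloor n^{\eps/4}\rfloor,\qquad
\sigma=\beta-\eps,\qquad q_0=n^{-\alpha\beta-5\eps},\\
t_0^2=k/n,\qquad \tau^2=n^{\alpha-1+2\eps},\qquad
\kappa_1^2=n^{1-\alpha-3\eps},\qquad \kappa_2^2=n^{\alpha+3\eps}.
\end{gather*}
The SoS degree will be $2d$. We will truncate power series in $t$ at order $D$,
bound them at radius $\tau$, and evaluate them at $t_0$. We have $p,q\le q_0$ and
\begin{gather}
1\le\kappa_2\le\kappa_1,\qquad
\tau\kappa_1=\tau\sqrt n/\kappa_2=n^{-\eps/2},\qquad
t_0/\tau\le n^{-\eps/2},\label{eq:vertex}\\
(q_0/p)\,\kappa_1^{-2\sigma}\le\tfrac14,\qquad
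q_0D^2\kappa_2^{2\sigma}\le\tfrac14,\qquad
D^2p\le n^{-\sigma-\eps/3}.\label{eq:edge}
\end{gather}
For~\eqref{eq:edge}, note that $\kappa_1^{2\sigma}\ge n^{\beta-\alpha\beta-4\eps}$
and $\kappa_2^{2\sigma}\le n^{\alpha\beta+3\eps}$.

\begin{definition}[Sparse graph]
A graph $G$ is \emph{sparse} if $|I|-\sigma|G[I]|\ge0$ whenever $|I|\le D$. We
write $\E_*[Y]=\E_{G\sim\cG_{n,p}}[Y(G)\one\{G\text{ is sparse}\}]$.
\end{definition}

\begin{lemma}\label{lem:sparse}
With probability $1-o(1)$, the graph $G\sim\cG_{n,p}$ is sparse.
\end{lemma}
\begin{proof}
A given set of $a\le D$ vertices spans more than $a/\sigma$ edges with
probability at most $(D^2p)^{a/\sigma}$. By~\eqref{eq:edge},
$\sum_{a\ge1}n^a(D^2p)^{a/\sigma}\le\sum_{a\ge1}n^{-a\eps/3}=o(1)$.
\end{proof}

\subsection{Pseudocalibration}

Let $\chi_H(G)=\prod_{e\in H}(G_e-p)/\sqrt{p(1-p)}$ be the $p$-biased Fourier
characters, which are orthonormal under $\cG_{n,p}$. Let
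$\theta=(q-p)/\sqrt{p(1-p)}$. Given the hidden set $S$, the likelihood ratio of
the planted model to $\cG_{n,p}$ is
\[
\ell_S(G)=\prod_{e\subseteq S}\Big(\frac qp\Big)^{G_e}
\Big(\frac{1-q}{1-p}\Big)^{1-G_e}
=\sum_{H:\,V(H)\subseteq S}\theta^{|H|}\chi_H(G).
\]
Put $\mu_t(S)=t^{2|S|}(1-t^2)^{n-|S|}$, so that
$\sum_{S\supseteq A}\mu_t(S)=t^{2|A|}$. The unnormalized posterior moments are
\begin{equation}\label{eq:Z}
Z_A(G,t)=\sum_{S\supseteq A}\mu_t(S)\ell_S(G)
=\sum_H t^{2|A\cup V(H)|}\theta^{|H|}\chi_H(G).
\end{equation}

\begin{definition}[The candidate]
Let $Z_{A,m}(G)$ be the coefficient of $t^m$ in $Z_A(G,t)$. Define
\[
\pE_0[x^A]=\sum_{m\le D}t_0^mZ_{A,m}(G),\qquad
\pE=\pE_0+n^{-4}\,\E_{\mathrm{unif}},
\]
where $\E_{\mathrm{unif}}$ is the average over $x\in\{0,1\}^n$.
\end{definition}

Thus $\pE_0$ is the pseudocalibrated functional of~\cite{JPRX23}, truncated at
$D/2$ vertices. Our main estimate is the following.

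\begin{theorem}[Gram vectors]\label{thm:gram}
For $n$ sufficiently large, the following holds for every $q\in(0,q_0]$. There are
vectors $v_{I,m}(G)$ in a Euclidean space, indexed by $I\subseteq[n]$,
$0\le m\le D$ and graphs $G$, such that
\[
Z_{I\cup J,m}(G)=\sum_{a=0}^m\ip{v_{I,a}(G)}{v_{J,m-a}(G)}
\qquad\text{and}\qquad
\E_*\|v_{I,m}\|^2\le4\tau^{-2m}.
\]
\end{theorem}

By Cauchy--Schwarz and~\eqref{eq:vertex}, these vectors satisfy
\begin{equation}\label{eq:decay}
\E_*\big|t_0^{a+b}\ip{v_{I,a}}{v_{J,b}}\big|\le4n^{-\eps(a+b)/2}.
\end{equation}
Appendices~\ref{app:trunc} and~\ref{app:values} deduce the next two propositions
from this decay.

\begin{proposition}\label{prop:psd}
With probability $1-o(1)$, $\pE[f^2]\ge0$ for every $f$ of degree at most $d$.
\end{proposition}

\begin{proposition}\label{prop:values}
With probability $1-o(1)$,
\[
\sum_{|A|=r}\pE_0[x^A]=(1\pm o(1))\frac{k^r}{r!}\quad(r=0,1,2),
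\qquad
\sum_{e\in G}\pE_0[x^e]=(1\pm o(1))\frac{k^2q}{2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha<1/2$]
Take $\delta=\eps/8$. Item 4 is Proposition~\ref{prop:psd}. Replacing $\pE_0$ by
$\pE$ changes each sum in Proposition~\ref{prop:values} by at most $n^{-2}=o(q)$,
which gives items 1--3. Item 5 follows from the identity
$(\sum_vx_v-k)^2=2\sum_{|A|=2}x^A-(2k-1)\sum_vx_v+k^2$.
\end{proof}

\section{Decomposition on the Planted Space}\label{sec:decomp}

In this section and the next, $q$ is an arbitrary number in $(0,q_0]$, and all
estimates are uniform in $q$.

\subsection{Motivation for the planted space}

To treat all graphs at once, we consider polynomials $\sum_Ic_Ix^I$ whose
coefficients depend on the graph, and we average their squares over the planted
model. The coefficient $c_I$ matters only when $I$ lies in the hidden set. We
therefore measure it on a graph in which $I$ has already been planted.

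Let $\xi\sim\cG_{n,p}$ and $\eta\sim\cG_{n,q}$ be independent. Let $\Gamma_S$ be
the graph that agrees with $\eta$ on pairs inside $S$ and with $\xi$ elsewhere.
Then $\Pr[\Gamma_S=G]=\Pr[\xi=G]\,\ell_S(G)$.

\begin{definition}[Planted space]
Let $\cH$ be the finite-dimensional space of families $c=(c_I)_{I\subseteq[n]}$
in which $c_I$ is a real function of $(\xi,\eta[I])$. Its inner product is
$\ip{c}{c'}=\sum_I\E[c_Ic'_I]$. Let $u_I\in\cH$ be the unit vector whose $I$th
component is the constant $1$ and whose other components are zero. For a graph
$G$, define
\[
(P_Gc)_I=\one\{\Gamma_I=G\}\,c_I.
\]
The $P_G$ are mutually orthogonal projections that sum to the identity.
\end{definition}

We need two operations on functions. The first enlarges the planted set. For
$I\subseteq S$, let $\xi^{I,S}$ agree with $\eta$ on pairs that lie inside $S$ but
not inside $I$, and with $\xi$ on all other pairs. For a function $f$ of
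$(\xi,\eta[I])$, put
\[
T_{I,S}f=f(\xi^{I,S},\eta[I]).
\]
This is a function of $(\xi,\eta[S])$, and the substitution turns $\Gamma_I$ into
$\Gamma_S$.

The second operation forgets part of the planted set. Let $Q_A$ be conditional
expectation given $(\xi,\eta[A])$. By independence, these orthogonal projections
satisfy $Q_AQ_{A'}=Q_{A\cap A'}$.

\subsection{The three operators}

\begin{definition}[$B$, $C$, $N$ and $M$]
Define operators on $\cH$ by
\begin{align*}
(Bc)_J&=\sum_{I\subseteq S\subseteq J}
   (-1)^{|J\setminus S|}\,t^{|J\setminus I|}\,T_{I,S}c_I,\\
(Cc)_A&=\sum_{I\supseteq A}t^{|I\setminus A|}\,Q_Ac_I,\\
(Nc)_A&=\sum_{A'\subseteq A}(-t^2)^{|A\setminus A'|}\,Q_{A'}c_A,
\end{align*}
and let $M=B^*C^*NCB$. All four are polynomials in $t$ whose constant term is the
identity, which we denote by $1$. The operators $N$ and $M$ are self-adjoint.
\end{definition}

\begin{lemma}[$M$ encodes the moment matrices]\label{lem:M}
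The operator $M$ commutes with every $P_G$, and
\[
t^{|I|+|J|}\ip{P_Gu_I}{Mu_J}=\Pr[\xi=G]\;Z_{I\cup J}(G,t).
\]
\end{lemma}

\begin{proof}
Both claims are polynomial identities, so we may assume $0<t<1$. Put
$\Phi_S(c)=\sum_{I\subseteq S}t^{-|I|}T_{I,S}c_I$. We first show that
\begin{equation}\label{eq:form}
\ip{c}{Mc'}=\sum_S\mu_t(S)\,\E[\Phi_S(c)\Phi_S(c')].
\end{equation}
Let $g=Bc$ and $g'=Bc'$. By definition
$t^{-|J|}g_J=\sum_{S\subseteq J}(-1)^{|J\setminus S|}\Phi_S(c)$, so M\"obius
inversion gives $\Phi_S(c)=\sum_{J\subseteq S}t^{-|J|}g_J$. Hence the right side
of~\eqref{eq:form} equals $\sum_{I,J}t^{|I\triangle J|}\E[g_Ig'_J]$. The left side
is
\[
\ip{Cg}{NCg'}=\sum_{I,J}\ \sum_{A'\subseteq A\subseteq I\cap J}
(-1)^{|A\setminus A'|}\,t^{|I|+|J|-2|A'|}\,\E[g_I\,Q_{A'}g'_J].
\]
The sum over $A$ vanishes unless $A'=I\cap J$. Since
$\E[g_I\,Q_{I\cap J}g'_J]=\E[Q_Ig_I\cdot Q_Jg'_J]=\E[g_Ig'_J]$, this
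proves~\eqref{eq:form}.

Next, $\Phi_S(P_Gc)=\one\{\Gamma_S=G\}\Phi_S(c)$. So~\eqref{eq:form} gives
$\ip{P_Gc}{Mc'}=\ip{c}{MP_Gc'}$, which is the first claim. As
$\Phi_S(u_I)=t^{-|I|}\one\{I\subseteq S\}$, it also gives
\[
t^{|I|+|J|}\ip{P_Gu_I}{Mu_J}=\sum_{S\supseteq I\cup J}\mu_t(S)\Pr[\Gamma_S=G],
\]
which is the second.
\end{proof}

\subsection{Weights and supports}

\begin{definition}[Weight and support]
The space $\cH$ has an orthogonal basis indexed by triples $(I,F,H)$, where $F$ is
a graph on $I$ and $H$ is a graph on $[n]$. The basis vector has $I$th component
$\one\{\eta[I]=F\}\chi_H(\xi)$, and its other components are zero. Its
\emph{weight} is $|I|-\sigma|F|$ and its \emph{support} is $I\cup V(H)$. Let
$\Pi_w$ be the projection onto the span of the basis vectors of weight $w$. Let
$\cH_{\le r}$ be the span of those whose support has at most $r$ vertices.
\end{definition}

The projection $\Pi_w$ multiplies $c_I$ by $\one\{|I|-\sigma|\eta[I]|=w\}$. It
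commutes with every $P_G$ and preserves every $\cH_{\le r}$.

A \emph{series} is a formal power series $X=\sum_{m\ge0}t^mX_m$ with operator
coefficients. From now on $X_m$ denotes the coefficient of $t^m$ in $X$.

\begin{lemma}\label{lem:support}
The operators $B_m$ and $N_m$ preserve the span of the basis vectors with any
given support. The operator $C_m$ only deletes vertices from the support, and it
deletes at most $m$. Consequently $B$, $C$ and $N$ preserve $\cH_{\le r}$, and
$M_m\cH_{\le r}\subseteq\cH_{\le r+m}$.
\end{lemma}

\begin{proof}
The statements for $N$ and $C$ hold because $Q_A$ leaves the factor $\chi_H(\xi)$
alone. Now apply $B$ to the basis vector $(I,F,H)$ and consider the $J$th
component. The map $T_{I,S}$ replaces $\chi_H(\xi)$ by
$\chi_K(\eta)\chi_{H\setminus K}(\xi)$, where $K=H[S]\setminus H[I]$. If some
$v\in J\setminus I$ lies outside $V(H)$, then the terms $S$ and $S\triangle\{v\}$
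cancel. Otherwise $J\cup V(H\setminus K)=I\cup V(H)$ in every term, so the support
is unchanged.

Since the basis is orthogonal, $B_m^*$ also preserves supports, and $C_m^*$ adds
at most $m$ vertices. This gives the statement for $M$.
\end{proof}

\subsection{Triangular factorization}

The definitions in this subsection apply both on $\cH$ and on $\cH_{\le D}$.

\begin{definition}[Raising and lowering]
The part of an operator or series $X$ that changes the weight by $s$ is
$X^{(s)}=\sum_w\Pi_{w+s}X\Pi_w$. We call $X$ \emph{raising} if $X^{(s)}=0$ for all
$s<0$, and \emph{lowering} if $X^{(s)}=0$ for all $s>0$. For $h\in\{0,\frac12\}$,
put $\Lambda_hX=hX^{(0)}+\sum_{s<0}X^{(s)}$.
\end{definition}

If $X$ and $Y$ are lowering, then so is $XY$, and $(XY)^{(0)}=X^{(0)}Y^{(0)}$.

\begin{lemma}\label{lem:factor}
Let $X$ be a series with $X_0=1$, and let $h\in\{0,\frac12\}$. Define $U_0=L_0=1$
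and, for $m\ge1$,
\begin{equation}\label{eq:rec}
\Delta_m=X_m-\sum_{0<a<m}U_aL_{m-a},\qquad
L_m=\Lambda_h\Delta_m,\qquad U_m=\Delta_m-L_m.
\end{equation}
\begin{enumerate}
\item[(a)] We have $X=UL$, with $U$ raising and $L$ lowering. If $h=0$, then
$L^{(0)}=1$.
\item[(b)] If $h=\frac12$ and $X=X^*$, then $U=L^*$. In this case $L$ is the
unique lowering series such that $L_0=1$, $L^{(0)}$ is self-adjoint and $L^*L=X$.
We call it the \emph{Cholesky factor} of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from~\eqref{eq:rec}. For (b), if $U_a=L_a^*$ for all $a<m$,
then $\Delta_m$ is self-adjoint. Hence $L_m^{(0)}$ is self-adjoint and
$U_m=L_m^*$. Conversely, any $L$ with the listed properties satisfies
$L_m+L_m^*=X_m-\sum_{0<a<m}L_a^*L_{m-a}$ and $L_m=\Lambda_{1/2}(L_m+L_m^*)$. So it
obeys~\eqref{eq:rec}.
\end{proof}

Our norm bounds will hold only on $\cH_{\le D}$. Let $M'$ be the compression of
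$M$ to this subspace. By Lemma~\ref{lem:support} we have $M'=B^*C^*NCB$, where now
$B$, $C$ and $N$ are restricted to $\cH_{\le D}$ and adjoints are taken there. Let
$R$ and $R'$ be the Cholesky factors of $M$ and $M'$.

\begin{lemma}\label{lem:R}
The series $R$ commutes with every $P_G$. If $r+m\le D$, then $R_m$ and $R'_m$
agree on $\cH_{\le r}$.
\end{lemma}

\begin{proof}
The operators commuting with $P_G$ form an algebra that is closed under
$\Lambda_{1/2}$. It contains every $M_m$ by Lemma~\ref{lem:M}, so it contains
every $R_m$ by~\eqref{eq:rec}.

For the second claim we prove by induction on $m$ that, whenever $r+m\le D$, the
operators $R_m$ and $R_m^*$ map $\cH_{\le r}$ into $\cH_{\le r+m}$ and agree on
$\cH_{\le r}$ with their primed versions. The operator $M_m$ has these two
properties by Lemma~\ref{lem:support}. So does $R_a^*R_{m-a}$ for $0<a<m$, by
induction. Hence so does $\Delta_m$. The projections $\Pi_w$ preserve every
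$\cH_{\le r}$, so both properties pass to $R_m=\Lambda_{1/2}\Delta_m$ and to
$R_m^*=\Delta_m-R_m$.
\end{proof}

\section{Weighted Norm Arguments}\label{sec:norms}

\subsection{Setup}

Until Section~\ref{sec:final}, all operators act on $\cH_{\le D}$.

\begin{definition}[Weighted norm]
For a series $X$ and $\kappa\ge1$, let
\[
\|X\|_\kappa=\sum_{m\ge0}\sum_s\tau^m\kappa^s\,\|X_m^{(s)}\|,
\]
where $\|\cdot\|$ without a subscript is the operator norm.
\end{definition}

Three properties follow directly from the definition.
\begin{itemize}
\item $\|XY\|_\kappa\le\|X\|_\kappa\|Y\|_\kappa$, because weight changes add.
\item For $\kappa=1$ we have $\|X^*\|_1=\|X\|_1$.
\item As a function of $\kappa$, the norm $\|X\|_\kappa$ is nondecreasing if $X$
is raising, and nonincreasing if $X$ is lowering.
\end{itemize}
Our goal is the following bound.

\begin{theorem}\label{thm:chol}
$\|R'\|_{\kappa_1}\le2$.
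\end{theorem}

We first show that triangular factorization preserves closeness to the identity.

\begin{lemma}\label{lem:factornorm}
In Lemma~\ref{lem:factor}, if $\|X-1\|_\kappa\le\zeta\le1$, then
$\|U-1\|_\kappa+\|L-1\|_\kappa\le2\zeta$.
\end{lemma}

\begin{proof}
Let $y_m=\sum_{a=1}^m\|t^aU_a\|_\kappa$ and $z_m=\sum_{a=1}^m\|t^aL_a\|_\kappa$.
We have $\|t^aU_a\|_\kappa+\|t^aL_a\|_\kappa=\|t^a\Delta_a\|_\kappa$,
so~\eqref{eq:rec} gives $y_m+z_m\le\zeta+y_{m-1}z_{m-1}$. If
$y_{m-1}+z_{m-1}\le2\zeta$, then the right side is at most
$\zeta+\zeta^2\le2\zeta$.
\end{proof}

\subsection{Norms of the three operators}

\begin{lemma}\label{lem:BCN}
Each of $\|B-1\|_{\kappa_1}$, $\|C-1\|_{\kappa_2}$ and $\|N-1\|_1$ is $o(1)$.
\end{lemma}

\begin{proof}
We use the following consequence of Cauchy--Schwarz. If a block matrix has at
most $a$ nonzero blocks in each row and at most $b$ in each column, then its norm
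is at most $\sqrt{ab}$ times the largest norm of a block.

\medskip\noindent\emph{The operator $B$.}
The coefficient $B_m$ adds $m$ vertices and some number $i\ge0$ of edges, so it
changes the weight by $m-\sigma i$. For $I\subseteq J$ with $|J\setminus I|=m$,
the $(J,I)$ block of $B_m^{(m-\sigma i)}$ is a signed sum of the $2^m$ maps
\[
f\mapsto\one\{|\eta[J]|-|\eta[I]|=i\}\;T_{I,S}f,\qquad I\subseteq S\subseteq J.
\]
Compare the law of $(\xi^{I,S},\eta[I])$ with that of $(\xi,\eta[I])$. Each
replaced pair contributes a factor $q/p$ to the likelihood ratio if it is an edge,
and $(1-q)/(1-p)$ otherwise. When the indicator is $1$, at most $i$ replaced pairs
are edges. Since $p,q\le q_0$ and $D^2p=o(1)$, the ratio is then at most
$(q_0/p)^i(1-p)^{-D^2}\le4(q_0/p)^i$. So each of these maps has norm at most
$2(q_0/p)^{i/2}$.

By Lemma~\ref{lem:support}, it is enough to bound $B_m^{(m-\sigma i)}$ on the span
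of the basis vectors with a fixed support $W$, where $|W|\le D$. There
$I\subseteq J\subseteq W$, so each row and column has at most $D^m$ nonzero
blocks. By~\eqref{eq:vertex} and~\eqref{eq:edge},
\[
\|B-1\|_{\kappa_1}\le2\sum_{m\ge1}(2D\tau\kappa_1)^m
\sum_{i\ge0}\Big(\frac{q_0}{p}\,\kappa_1^{-2\sigma}\Big)^{i/2}=o(1).
\]

\medskip\noindent\emph{The operator $C$.}
The coefficient $C_m$ forgets $m$ vertices and some number $i\ge0$ of edges. For
$A\subseteq I$ with $|I\setminus A|=m$, the $(A,I)$ block of $C_m^{(\sigma i-m)}$
is
\[
f\mapsto Q_A\big(\one\{|\eta[I]|-|\eta[A]|=i\}\,f\big).
\]
The event in the indicator is independent of $(\xi,\eta[A])$ and has probability
at most $(q_0D^2)^i$. By conditional Cauchy--Schwarz, the block has norm at most
$(q_0D^2)^{i/2}$. There are at most $n^m$ nonzero blocks in each row and $D^m$ in
each column. By~\eqref{eq:vertex} and~\eqref{eq:edge},
\[
\|C-1\|_{\kappa_2}\le\sum_{m\ge1}\Big(\frac{\tau\sqrt{nD}}{\kappa_2}\Big)^m
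\sum_{i\ge0}\big(q_0D^2\kappa_2^{2\sigma}\big)^{i/2}=o(1).
\]

\medskip\noindent\emph{The operator $N$.}
On each component, $\pm N_{2j}$ is a sum of at most $D^j$ projections, so
$\|N_{2j}\|\le D^j$. It changes the weight by $\sigma i$ for integers
$|i|\le\binom D2$, so it has at most $D^2$ nonzero parts. Every operator satisfies
$\|X^{(s)}\|\le\|X\|$, because the summands $\Pi_{w+s}X\Pi_w$ have orthogonal
domains and orthogonal ranges. As $\tau^2\le n^{-\eps}$,
\[
\|N-1\|_1\le D^2\sum_{j\ge1}(\tau^2D)^j=o(1).\qedhere
\]
\end{proof}

\subsection{Norm of the Cholesky factor}

\begin{proof}[Proof of Theorem~\ref{thm:chol}]
We apply Lemmas~\ref{lem:factor} and~\ref{lem:factornorm} three times, using the
bounds of Lemma~\ref{lem:BCN} in turn.
\begin{enumerate}
\item With $h=0$, write $B=U_BL_B$. Both factors are within $o(1)$ of the identity
in $\|\cdot\|_{\kappa_1}$. Since $U_B$ is raising and $\kappa_2\le\kappa_1$, we
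get $\|U_B-1\|_{\kappa_2}=o(1)$. Hence $\|CU_B-1\|_{\kappa_2}=o(1)$.

\item With $h=0$, write $CU_B=U_CL_C$. Both factors are within $o(1)$ of the
identity in $\|\cdot\|_{\kappa_2}$. Since $U_C$ is raising and $1\le\kappa_2$, we
get $\|U_C-1\|_1=o(1)$. Hence $\|U_C^*NU_C-1\|_1=o(1)$.

\item With $h=\frac12$, write $U_C^*NU_C=L_N^*L_N$. Then $\|L_N-1\|_1=o(1)$.
\end{enumerate}
We have $CB=U_CL_CL_B$, and therefore
\[
M'=(CB)^*N(CB)=(L_NL_CL_B)^*(L_NL_CL_B).
\]
The product $L_NL_CL_B$ is lowering and has constant term $1$. Its
weight-preserving part is $L_N^{(0)}$, which is self-adjoint. By the uniqueness in
Lemma~\ref{lem:factor}(b), it equals $R'$. The three factors are lowering, so
\[
\|R'\|_{\kappa_1}\le\|L_N\|_1\,\|L_C\|_{\kappa_2}\,\|L_B\|_{\kappa_1}=1+o(1).
\qedhere
\]
\end{proof}

\subsection{Final bound on the Gram vectors}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
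Let $v_{I,m}(G)\in\cH$ be the coefficient of $t^m$ in
\[
v_I(G)=\Pr[\xi=G]^{-1/2}\;t^{|I|}\,P_GRu_I.
\]
Since $R$ commutes with $P_G$ and $R^*R=M$, Lemma~\ref{lem:M} gives
$\ip{v_I(G)}{v_J(G)}=Z_{I\cup J}(G,t)$ as formal power series. This is the first
claim.

For the second, we may assume $|I|\le m\le D$, because $v_{I,m}=0$ when $m<|I|$.
Let $y=R_{m-|I|}u_I$. Since $u_I\in\cH_{\le|I|}$, Lemma~\ref{lem:R} gives
$y=R'_{m-|I|}u_I\in\cH_{\le D}$.

If $G$ is sparse, then $P_G$ annihilates every basis vector $(J,F,H)$ of negative
weight in $\cH_{\le D}$. Indeed, $\Gamma_J=G$ and $\eta[J]=F$ together would force
$G[J]=F$. So with $y_+=\sum_{w\ge0}\Pi_wy$,
\[
\E_*\|v_{I,m}\|^2=\sum_{G\text{ sparse}}\|P_Gy\|^2
=\sum_{G\text{ sparse}}\|P_Gy_+\|^2\le\|y_+\|^2.
\]
The unit vector $u_I$ involves only weights at most $|I|$, so only weight changes
$s\ge-|I|$ contribute to $y_+$. By Theorem~\ref{thm:chol} and $\tau\kappa_1\le1$,
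\[
\|y_+\|\le\sum_{s\ge-|I|}\big\|(R'_{m-|I|})^{(s)}\big\|
\le\kappa_1^{|I|}\,\tau^{|I|-m}\,\|R'\|_{\kappa_1}\le2\tau^{-m}.\qedhere
\]
\end{proof}

\section{Conclusion}

We have derived the lower bound of~\cite{JPRX23} from one exact identity and three
norm estimates. The condition $\gamma>\alpha\beta$ makes the sums over edges in
Lemma~\ref{lem:BCN} converge. The condition $k\le\sqrt n$ puts the three norms in
the order that the factorization needs.

As in~\cite{JPRX23}, the vertex and edge counts hold in pseudoexpectation, and we
do not impose $\sum_vx_v=k$ as an exact polynomial constraint. We have not
optimized $\delta$. It would be interesting to know which other pseudocalibration
lower bounds can be proved by factoring on the planted space.

\appendix

\section{Truncation Error}\label{app:trunc}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
Let $\bar v_I=\sum_{m\le D}t_0^mv_{I,m}$. By Theorem~\ref{thm:gram},
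\[
\ip{\bar v_I}{\bar v_J}-\pE_0[x^{I\cup J}]
=\sum_{\substack{a,b\le D\\a+b>D}}t_0^{a+b}\ip{v_{I,a}}{v_{J,b}}.
\]
By~\eqref{eq:decay}, the absolute value of this difference has $\E_*$-expectation
at most $4D^2n^{-\eps D/2}$. There are at most $n^{2d}$ sets of size at most $d$,
and $d=o(D)$. Lemma~\ref{lem:sparse}, Markov's inequality and a union bound now
show that, with probability $1-o(1)$, the difference is at most $n^{-\eps D/4}$ in
absolute value for all $|I|,|J|\le d$. A Gram matrix is PSD, so every
$f=\sum_{|I|\le d}f_Ix^I$ then satisfies
\[
\pE_0[f^2]\ge-n^{-\eps D/4}\Big(\sum_I|f_I|\Big)^2.
\]
Expand $f=\sum_{|I|\le d}\hat f_I\prod_{v\in I}(1-2x_v)$. By Cauchy--Schwarz and
Parseval's identity,
\[
\sum_I|f_I|\le3^d\sum_I|\hat f_I|\le(3n)^d\,\E_{\mathrm{unif}}[f^2]^{1/2}.
\]
Since $(3n)^{2d}n^{-\eps D/4}\le n^{-4}$, we conclude that $\pE[f^2]\ge0$.
\end{proof}

\section{Computing the Vertex and Edge Counts}\label{app:values}

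\begin{fact}[A.~A.~Markov; see {\cite[Section 5.1]{BE95}}]\label{fact:markov}
If $\psi$ is a real polynomial of degree at most $r$ and $a>0$, then
$\max_{[0,a]}|\psi'|\le(2r^2/a)\max_{[0,a]}|\psi|$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
\emph{Vertices.} For $0\le j\le D/2$, let
\[
z_j=t_0^{2j}Z_{\emptyset,2j}=(k/n)^j\sum_{H:\,|V(H)|=j}\theta^{|H|}\chi_H(G).
\]
Then $z_0=1$ and $\pE_0[1]=\sum_jz_j$. By Theorem~\ref{thm:gram}
and~\eqref{eq:decay} with $I=J=\emptyset$,
\begin{equation}\label{eq:one}
\E_*\sum_{j\ge1}|z_j|\le\sum_{j\ge1}4(2j+1)n^{-\eps j}=O(n^{-\eps}),
\quad\text{uniformly for }q\in(0,q_0].
\end{equation}
So $\sum_{j\ge1}|z_j|=o(1)$ with probability $1-o(1)$. Let $r\le2$. Grouping the
terms of~\eqref{eq:Z} by $j=|V(H)|$ and $i=|A\setminus V(H)|$ gives
\[
\sum_{|A|=r}\pE_0[x^A]=\sum_{j\le D/2}z_j\sum_{i\le\min\{r,\,D/2-j\}}
\binom{j}{r-i}\binom{n-j}{i}\Big(\frac kn\Big)^i.
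\]
For $j=0$ the inner sum is $\binom nr(k/n)^r=(1-o(1))k^r/r!$. For every $j$ it is
at most $3k^r$, because $j\le D\le k$. This proves the first assertion.

\medskip\noindent\emph{Edges.}
The product formula for $\ell_S$ gives
$q(1-q)\,\partial_q\ell_S=\ell_S\sum_{e\subseteq S}(G_e-q)$. Summing against
$\mu_t(S)$, truncating at order $D$ and setting $t=t_0$, we get
\[
\sum_{e\in G}\pE_0[x^e]=q\sum_{|A|=2}\pE_0[x^A]+q(1-q)\,\partial_q\pE_0[1].
\]
It remains to show that $\partial_q\pE_0[1]=o(k^2)$ with probability $1-o(1)$.

Regard $\pE_0[1]-1$ as a polynomial $\psi_G$ in the planted density. Its degree is
at most $D^2$ by~\eqref{eq:Z}. Let $s_G$ be the sign of $\psi_G'(q)$ at the given
value $q$, and put $\psi=\E_*[s_G\psi_G]$. Sparseness does not depend on the
planted density, so~\eqref{eq:one} gives $|\psi|=O(n^{-\eps})$ on $[0,q_0]$. By
Fact~\ref{fact:markov},
\[
\E_*\big|\partial_q\pE_0[1]\big|=\psi'(q)=O(D^4n^{-\eps}/q_0)
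=O(n^{\alpha\beta+5\eps})=O(n^{3\alpha/2})=o(k^2).
\]
Lemma~\ref{lem:sparse} and Markov's inequality for probabilities finish the proof.
\end{proof}

\section{The Case \texorpdfstring{$\alpha=1/2$}{alpha = 1/2}}\label{app:half}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha=1/2$]
We contract small blocks of vertices. Choose a constant $a\in(0,1/4)$ so small
that
\[
\alpha'=\frac{1/2-a}{1-a},\qquad \beta'=\frac{\beta-2a}{1-a},\qquad
\gamma'=\frac{\gamma-2a}{1-a}
\]
satisfy $\beta',\gamma'\in(0,1)$ and $\gamma'>\alpha'\beta'$. Note that
$0<\alpha'<1/2$.

Let $r=\lceil n^a\rceil$ and fix $\lfloor n/r\rfloor$ disjoint blocks of $r$
vertices. A block contains an edge of $G$ with probability at most $r^2p=o(1)$. So
with probability $1-o(1)$, at least $n'=\lfloor n/(2r)\rfloor$ blocks contain no
edge. Condition on the edges inside blocks, and keep the first $n'$ such blocks.
Let $G'$ be the graph on the kept blocks in which two blocks are adjacent if $G$
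has an edge between them. Then $G'\sim\cG_{n',p'}$, where
$p'=1-(1-p)^{r^2}=(1-o(1))r^2p$.

Put $k'=k/r$ and $q'=r^2q$. The parameters $(n',k',p',q')$ are of the form allowed
in Section~\ref{sec:params}, with exponents $\alpha',\beta',\gamma'$. With
probability $1-o(1)$, the case already proved gives a pseudoexpectation $\pE'$ for
these parameters. It depends only on $G'$, and its degree is at least $n^\delta$
for some constant $\delta>0$. Call its variables $y_1,\dots,y_{n'}$.

Define $\pE$ by substituting $x_v=y_i$ if $v$ lies in the $i$th kept block, and
$x_v=0$ otherwise. The Boolean relations and items 1 and 4 are inherited. Items 2
and 5 follow from $\sum_vx_v=r\sum_iy_i$.

For item 3, let $m_{ij}$ be the number of edges of $G$ between kept blocks $i$ and
$j$. Then
\[
\sum_{e\in G}\pE[x^e]
=\sum_{ij\in G'}\pE'[y_iy_j]+\sum_{ij\in G'}(m_{ij}-1)\,\pE'[y_iy_j].
\]
The first sum is $(1\pm o(1))k'^2q'/2=(1\pm o(1))k^2q/2$. The terms of the second
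are nonnegative, since $\pE'[y_iy_j]=\pE'[(y_iy_j)^2]$. Given $G'$, each
$m_{ij}-1$ with $ij\in G'$ has mean $r^2p/p'-1=o(1)$. By Markov's inequality, the
second sum is $o(k^2q)$ with probability $1-o(1)$.
\end{proof}

\end{document}
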